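# The Sample Complexity of Direct Optimization for Traffic Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract–** Direct optimization learns traffic splitting ratios from past demands without predicting the next demand. Perry et al. proved that it converges to the optimal expected maximum link utilization. Their guarantee assumes independent samples and deteriorates without limit as the smallest link capacity shrinks. We remove both restrictions and determine how much data is needed. Consider $n$ nodes, $m$ links, at most $p$ tunnels per pair and $S$ traffic histories, where every demand matrix is routable and the optimal expected utilization is at most $1$. We show that $O(Sn^2m\log\min\{p,m\}/\epsilon^2)$ samples suffice for error $\epsilon$, whatever the capacities. We also prove a lower bound, for all learners, that matches up to a constant factor when $2n\le m\le n^{2-\delta}$, $p\ge3$ and $S\ge n^3$. The upper bound follows from an inequality valid for every demand sequence, and it extends to infinite history spaces.

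## 1 Introduction

A wide-area network (WAN) must decide how to split traffic among tunnels before it sees the traffic. The DOTE framework of Perry et al. [1] treats this traffic engineering (TE) task as stochastic optimization. It trains a map from recent demands to splitting ratios, with the maximum link utilization (MLU) as the loss.

The main theorem of [1] states that, with finitely many histories and independent samples, projected stochastic gradient descent (SGD) comes within any $\epsilon$ of the best such map in finitely many steps. It leaves open how much data an operator needs. The underlying bound is linear in the number of tunnels and quadratic in $\rho$, the ratio of the largest demand to the smallest capacity. A single thin link can therefore make it arbitrarily large.

We analyze a different learner for the same model. Our results show that:

- **The dependence on the smallest capacity can be removed.** Let $\sigma$ bound the utilization that any one source-destination pair causes when routed optimally on its own. The sample size is linear in $\min\{\rho,m\sigma\}$, and $\sigma\le1$ when demands are routable. The dependence on the number of tunnels is at most logarithmic (Theorem 1).

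- **The resulting rate is optimal, including the logarithm.** Over a broad range of parameters, no learner improves it by more than a constant factor (Theorem 2).

- **Independence and finiteness can be relaxed.** The learner's running MLU obeys the same guarantee on any stationary trace, with no Markov or mixing assumption. For arbitrary history spaces, the logarithm of the size of the model class replaces the number of histories (Theorem 3).

## 2 Motivation and Key Insights

### 2.1 Thin Links *vs.* Large Demands

Suppose that $w$ pairs share a link of capacity $w$, and that each also has a private link of capacity $1$. Usually each pair sends one unit, and the shared link carries $w$ units of other traffic. Using the private links then lowers the MLU from $2$ to $1$. Occasionally one pair sends $w$ units and the rest of the network is silent. That demand is routable, but on the private link it causes utilization $w$.

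Thin links are thus both useful and risky, and $w$ can be of order $m$. Our upper bound shows that links thinner than this create no further statistical difficulty.

### 2.2 Falling Back on the Maximum Flow

**Discarding tunnels is not enough.** Give each link length $1/c(e)$. For relative error $\alpha$, one can discard tunnels that are longer than order $m/\alpha$ on the scale of the pair's maximum flow. The remaining losses still have range $m\sigma/\alpha$, so a standard analysis needs order $\alpha^{-3}$ samples.

**A useful long tunnel is rarely congested.** We give each pair one extra action, which splits traffic as its maximum flow does. A tunnel matters only if its total loss is below that of this fallback. The second moment of its loss is then controlled by its length. Demand-weighted lengths sum to the total utilization of all links, which is at most $m$ times the MLU. This yields the rate $\alpha^{-2}$.

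### 2.3 Hiding Routings in Latin Squares

For the lower bound, about $n^2$ pairs must each identify one of many thin links, although only $m$ links exist. Pairs that are active together must not collide under the optimal routing. We place the pairs in square arrays and activate them by rows or by columns. Collision-free routings are then Latin squares, and there are enough of these to hide logarithmically many bits per pair.

## 3 Capacity-Free Direct Optimization

### 3.1 Modeling WAN TE

We use the model of [1].

**Network and tunnels.** The network has $n$ nodes and $m\ge2$ links with capacities $c(e)>0$. There are $k\le n^2$ source-destination pairs. Pair $i$ has a nonempty set $P_i$ of at most $p$ tunnels (simple paths), where $p\ge2$.

**Splittings.** A splitting for pair $i$ is a probability vector $y$ on $P_i$. We identify a tunnel with the splitting concentrated on it. Write $y(e)$ for the fraction of traffic that crosses $e$, and set
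$$\operatorname{len}(y)=\sum_e\frac{y(e)}{c(e)},\qquad r_i=\min_y\max_e\frac{y(e)}{c(e)}.$$
The *fallback* $f_i$ is a splitting that attains $r_i$. Thus $1/r_i$ is the maximum flow of pair $i$ over its tunnels. Let $\lambda(y)$ be the least power of two that is at least $\operatorname{len}(y)/r_i$. Since $\operatorname{len}(y)\ge r_i$, we have $\lambda(y)\ge1$.

**Objective.** A configuration $x$ has one splitting $x_i$ per pair. Its MLU on a demand matrix (DM) $D=(D_i)$ is
$$L(x,D)=\max_e\sum_i\frac{D_i\,x_i(e)}{c(e)},$$
and $\mathrm{OPT}(D)=\min_xL(x,D)$. Summing utilizations over all links gives
$$\sum_iD_i\operatorname{len}(x_i)\le m\,L(x,D).\tag{1}$$

**Traffic uncertainty.** A history $h$ is a window of recent DMs and takes one of at most $S$ values. A sample $(h,D)$ consists of a history and the next DM, under the stationary law of the demand process. A TE function $\pi$ maps histories to configurations. We write $\bar L(\pi)=\mathbb E\,L(\pi(h),D)$ and $L^*=\min_\pi\bar L(\pi)$.

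**Scale parameters.** The learner knows positive numbers $\rho,\sigma,\Lambda$ such that
$$D_i/c(e)\le\rho,\qquad D_ir_i\le\sigma,\qquad L^*\le\Lambda$$
for all pairs, links and possible DMs. Since $r_i\le1/\min_ec(e)$, we may assume $\sigma\le\rho$. Since $D_ir_i\le\mathrm{OPT}(D)$, any upper bound on $\mathrm{OPT}$ can serve as $\sigma$. Using the fallbacks everywhere shows that $\Lambda=k\sigma$ is always valid. Hence $\sigma$ and $\Lambda$ add no assumption to those of [1]. Define
$$\bar\rho=\min\{\rho,m\sigma\},\qquad W=\min\{\rho\ln p,\ m\sigma\ln p,\ m\sigma\ln m\}.$$

### 3.2 The Learning Framework

In round $t$ the learner holds a TE function $\pi_t$, sees $h_t$, plays $x_t=\pi_t(h_t)$, and then sees $D_t$. Let $e_t$ be a most utilized link. The *charge* of a splitting $y$ for pair $i$ is $g_{t,i}(y)=D_{t,i}\,y(e_t)/c(e_t)$. Charges are linear in $y$, and for every configuration $x$,
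$$\sum_ig_{t,i}(x_{t,i})=L(x_t,D_t),\qquad\sum_ig_{t,i}(x_i)\le L(x,D_t).\tag{2}$$

**The update step.** For each history and pair we run one copy of a multiplicative-weights procedure, updated only when that history occurs. The copy has finitely many *actions*, which are splittings. Each action $a$ has a *code* $z^a\in\mathbb R_+^N$ with $\|z^a\|_1\le1$. Each round supplies a vector $\ell_t\ge0$ with $\langle\ell_t,z^a\rangle=g_{t,i}(a)$ for all actions.

Let $Z$ be the convex hull of the codes, and let
$$B(u,z)=\sum_s\Big(u_s\ln\frac{u_s}{z_s}-u_s+z_s\Big),\qquad\operatorname{Proj}(z)=\arg\min_{u\in Z}B(u,z).$$
With products taken coordinatewise, the iterates are
$$z_1=\operatorname{Proj}(\mathbf 1/N),\qquad z_{t+1}=\operatorname{Proj}\big(z_t\,(\mathbf 1-\eta\ell_t)\big).\tag{3}$$
The copy writes $z_t$ as a convex combination of codes and plays the same combination of actions. Its charge is therefore $\langle\ell_t,z_t\rangle$. When the codes are distinct unit vectors, $\ell_t$ lists the charges and projection is just normalization.

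**Choosing the actions.** Fix $\alpha\in(0,1]$. We use one of three variants, according to which term attains $W$.

1. If $W=\rho\ln p$, the actions are the tunnels, the codes are unit vectors, and $\eta=\alpha/(2\rho)$.

2. If $W=m\sigma\ln p$, the actions are $f_i$ and the tunnels $j$ with $\lambda(j)\le3m/\alpha$. The codes are unit vectors, and $\eta=\alpha/(6m\sigma)$.

3. If $W=m\sigma\ln m$, the actions and $\eta$ are as in variant 2, and $f_i$ keeps its own coordinate. The other coordinates are pairs $(\lambda,e)$, where $\lambda$ ranges over the values $\lambda(j)$ of retained tunnels. The code of tunnel $j$ equals $1/(c(e)r_i\lambda(j))$ at $(\lambda(j),e)$ for each $e\in j$, and is zero elsewhere. The loss at $(\lambda,e)$ is $D_{t,i}r_i\lambda\,\mathbf 1[e=e_t]$.

In variant 3, $\|z^j\|_1=\operatorname{len}(j)/(r_i\lambda(j))\le1$ and $\langle\ell_t,z^j\rangle=g_{t,i}(j)$, as required.

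### 3.3 Analytical Optimality Results

**Theorem 1.** *For every sequence $(h_t,D_t)_{t\le K}$ obeying the bounds $\rho$ and $\sigma$, and every TE function $\pi$,*
$$\sum_{t=1}^KL(x_t,D_t)\le(1+\alpha)\sum_{t=1}^KL(\pi(h_t),D_t)+\frac{33\,SkW}{\alpha}.\tag{4}$$
*In particular, let $\epsilon>0$, $\alpha=\epsilon/(2\Lambda+\epsilon)$ and*
$$K\ge\frac{66\,SkW\,(2\Lambda+\epsilon)}{\epsilon^2}.$$

*(a) If each $(h_t,D_t)$ has the stationary law, with arbitrary dependence between rounds, then $\mathbb E\,\frac1K\sum_tL(x_t,D_t)\le L^*+\epsilon$.*

*(b) If the samples are also independent, then $\bar\pi=\frac1K\sum_t\pi_t$ satisfies $\mathbb E\,\bar L(\bar\pi)\le L^*+\epsilon$.*

Part (b) is the conclusion of the main theorem of [1], with the new sample size. The next theorem applies to every learner, including randomized and computationally unbounded ones that see entire DMs.

**Theorem 2.** *For each $\delta\in(0,1)$ there are $\kappa_\delta>0$ and $n_\delta$ such that the following holds. Let $0<\sigma\le\rho$, $0<\epsilon\le\Lambda/1000$, and*
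$$n\ge n_\delta,\quad p\ge3,\quad S\ge n^3,\quad m\ge2n,\quad m\lceil\Lambda/\bar\rho\rceil\le n^{2-\delta}.$$
*There is a network with $n$ nodes, at most $m$ links and at most $p$ tunnels per pair, together with a finite family of stationary Markov demand processes on at most $S$ histories. Each process obeys the bounds $\rho,\sigma,\Lambda$, and all its DMs have $\mathrm{OPT}(D)\le\max\{\sigma,\Lambda\}$. Every learner that outputs $\hat\pi$ from*
$$K\le\kappa_\delta\,\frac{S\,n^2\,\bar\rho\,\Lambda\,\ln\min\{p,m\}}{\epsilon^2}$$
*independent samples has $\mathbb E\,\bar L(\hat\pi)>L^*+\epsilon$ on some process in the family.*

We have $W=\Theta(\bar\rho\ln\min\{p,m\})$ if $p$ is polynomial in $n$, and also for every $p$ if $\rho\ge m\sigma$. In either case, throughout the range of Theorem 2, the minimax sample complexity is
$$\Theta\big(S\,n^2\,W\Lambda/\epsilon^2\big).$$
Taking $\sigma=\Lambda=1$ and $\rho\ge m$ gives the statement in the abstract. The proofs appear in Appendices A and B.

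### 3.4 Infinite Histories and Parametric Models

Now let the history space be arbitrary. For each pair $i$, let $\Pi_i$ be a class of at most $N$ measurable maps from histories to splittings. For example, a neural network whose parameters occupy $b$ bits gives $N\le2^b$.

**Theorem 3.** *For each $\alpha\in(0,1]$ there is a learner such that, for every sequence obeying the bounds $\rho$ and $\sigma$, and every $\pi$ whose $i$th component lies in the convex hull of $\Pi_i$ for all $i$,*
$$\sum_tL(x_t,D_t)\le(1+\alpha)\sum_tL(\pi(h_t),D_t)+\frac{6k\bar\rho}{\alpha}\Big(1+\ln N+\ln\log_2\frac{12m}{\alpha}\Big).$$

Sample bounds relative to the best such $\pi$ follow exactly as in Theorem 1.

## 4 Comparing with Other Guarantees

The table lists sufficient sample sizes, up to constants, for $\epsilon\le\Lambda\le k\sigma$. The two middle rows are what the standard multiplicative-weights analysis yields from (2).

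| Method | Samples |
|---|---|
| Projected SGD [1], corrected as below | $Sk^2p\,\rho^2/\epsilon^2$ |
| Multiplicative weights on all tunnels | $Sk\,\rho\ln p\cdot\Lambda/\epsilon^2$ |
| The same, after replacing long tunnels by $f_i$ | $Sk\,m\sigma\ln p\cdot\Lambda^2/\epsilon^3$ |
| Theorem 1 | $Sk\min\{\rho\ln p,\,m\sigma\ln p,\,m\sigma\ln m\}\cdot\Lambda/\epsilon^2$ |

**The explicit count in [1].** The appendix of the arXiv version of [1] states that $Sn^2(p-1)\rho^2/\epsilon^2$ steps suffice. That count treats $\rho$ as a Euclidean Lipschitz constant. In fact $\rho$ bounds each coordinate of a subgradient, whose norm can be of order $\rho\sqrt{kp}$. The table uses this norm and the squared diameter $2Sk$.

A correction is unavoidable. With $p=3$, $m=2n$, $\rho=\sigma=1$ and $\Lambda=\sqrt n$, Theorem 2 requires $\Omega(Sn^{5/2}/\epsilon^2)$ samples. The qualitative main theorem of [1] is unaffected.

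**Performance relative to an oracle.** TE schemes are often scored by the ratio $L(x,D)/\mathrm{OPT}(D)$. Apply (4) to the normalized demands $D_t/\mathrm{OPT}(D_t)$. Then $\sigma=1$ and every loss is at least $1$. After $33Skm\ln m/\alpha^2$ rounds, the learner's average ratio is within a factor $1+2\alpha$ of that of the best TE function. This holds for arbitrary capacities, tunnel sets and nonzero demands.

## 5 Limitations and Future Research

**Neural network training.** We do not analyze gradient descent on neural network weights. The learner in Theorem 3 enumerates its class, so for large models that theorem is only a statistical guarantee.

**The range of the lower bound.** Theorem 2 is a worst-case statement, and particular topologies may be easier. We have not determined the exact rate for few histories, for nearly complete graphs, for $\Lambda$ beyond the stated range, or for superpolynomially many tunnels with $\rho<m\sigma$. Theorem 1 holds in all these cases.

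**Frozen models and other objectives.** With dependent data, our guarantee concerns the learner as it runs, rather than a model frozen after training. We treat MLU only, and not the flow-maximization objectives of [1].

## 6 Related Work

**Direct optimization.** The model and the convergence theorem that we strengthen are from [1]. The more recent LMTE [2] uses the same finite-history model and studies the expressiveness of language models for TE. We know of no earlier matching sample bounds for this model.

**Oblivious routing.** Oblivious routing [3, 4] uses no data and optimizes a worst-case ratio. The closest precursor of (4) is the online oblivious routing algorithm of Bansal, Blum, Chawla and Meyerson [5]. It uses projected gradient descent to become $(1+\epsilon)$-competitive with the best static routing. Their setting is the ratio objective of §4, with one history and all paths allowed.

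**Multiplicative weights.** Update (3) combines the Prod rule [6] with entropic projection as in Component Hedge [7]. Lemma 1 and variant 1 are standard. Multi-scale experts algorithms [8] handle unequal loss ranges, but their bounds depend on the comparator's range. Width-independent flow algorithms such as [9] remove capacity ratios from the running time when demands are known. Discarding negligible links is also a familiar device. The new parts of our upper bound are the comparison with the fallback (Lemma 2) and its use with (1) and the length-scaled codes.

**Lower bounds.** Reducing optimization to the recovery of a hidden parameter is standard [10], as is bounding the success of a data-dependent choice by mutual information [11]. Our contribution is a routing instance to which these methods apply sharply.

## 7 Conclusion

The data needed for direct TE optimization is governed by $\min\{\rho,m\sigma\}$, so it stays bounded however unequal the link capacities are. Multiplicative weights with a maximum-flow fallback attains this rate, and in the range identified in §3.3 it is optimal up to a constant factor.

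# Appendix

## A Upper Bounds

### A.1 General Results

**Lemma 1.** *If all $\ell_t\in[0,1/(2\eta)]^N$, then update (3) satisfies, for every $u\in Z$,*
$$\sum_t\langle\ell_t,z_t\rangle\le\sum_t\langle\ell_t+\eta\ell_t^2,u\rangle+\frac{1+\ln N}{\eta}.$$

*Proof.* We use the Pythagorean inequality for Bregman projections, $B(u,\operatorname{Proj}(z))\le B(u,z)$ for $u\in Z$ [12, Lemma 11.3]. Coordinates on which every code vanishes can be ignored, and the iterates are positive on all the others. Since $-\ln(1-s)\le s+s^2$ on $[0,1/2]$,
$$\begin{aligned}B(u,z_{t+1})-B(u,z_t)&\le-\sum_su_s\ln(1-\eta\ell_{t,s})-\eta\langle\ell_t,z_t\rangle\\&\le\eta\langle\ell_t+\eta\ell_t^2,u\rangle-\eta\langle\ell_t,z_t\rangle.\end{aligned}$$
Sum over $t$, and use $B\ge0$ and $B(u,z_1)\le B(u,\mathbf 1/N)\le1+\ln N$. ∎

In the next lemma, $a_t$ will be the charge of a splitting, $\lambda_t$ its rounded length, and $d_t$ a bound on the fallback's charge. Switching to the fallback above a suitable length controls the second-order terms.

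**Lemma 2.** *Let $0<\mu\le1/2$, $a_t,d_t\ge0$ and $\lambda_t\in\{1,2,4,\dots\}$. Let $\Theta$ be the set of integer powers of two in $[1/2,\,1/(2\mu)]$. Then some $\theta\in\Theta$ satisfies*
$$\sum_{t:\lambda_t\le\theta}(1+\mu\lambda_t)a_t+\sum_{t:\lambda_t>\theta}(1+\mu)d_t\le\sum_ta_t+3\mu\sum_t\lambda_td_t.$$

*Proof.* Choose $\theta\in\Theta$ to minimize
$$F(\theta)=\sum_{\lambda_t\le\theta}a_t+\sum_{\lambda_t>\theta}d_t.$$
If $\lambda_t>\max\Theta$, then $2\mu\lambda_t>1$. Hence
$$F(\theta)\le F(\max\Theta)\le\sum_ta_t+2\mu\sum_t\lambda_td_t.\tag{5}$$

For each $\theta'<\theta$ in $\Theta$, minimality gives
$$\sum_{\theta'<\lambda_t\le\theta}(a_t-d_t)\le0.$$
Multiply this by $\max\{\theta',1\}$ and sum over $\theta'$. A round with $\lambda_t=2^s\le\theta$ receives total weight $1+(2^s-1)=\lambda_t$. Therefore
$$\sum_{\lambda_t\le\theta}\lambda_ta_t\le\sum_{\lambda_t\le\theta}\lambda_td_t.$$
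Since also $d_t\le\lambda_td_t$, the left side of the claim is at most $F(\theta)+\mu\sum_t\lambda_td_t$. Now apply (5). ∎

### A.2 Proof of Theorem 1

Fix a history $h$ and a pair $i$. Until (7), sums over $t$ run over the rounds with $h_t=h$, and $g_t$ means $g_{t,i}$.

**Variant 1.** Charges are at most $\rho$, so Lemma 1 gives, for every splitting $y$,
$$\sum_tg_t(x_{t,i})\le(1+\alpha/2)\sum_tg_t(y)+2\rho(1+\ln p)/\alpha.$$
The last term is at most $5W/\alpha$. Take $y=\pi(h)_i$, sum over $h$ and $i$, and use (2) to obtain (4).

**Variants 2 and 3.** Put $d_t=D_{t,i}r_i\le\sigma$ and $\mu=\eta\sigma=\alpha/(6m)$. The definitions give, for every splitting $y$,
$$g_t(f_i)\le d_t,\qquad g_t(y)\le\lambda(y)\,d_t\le2D_{t,i}\operatorname{len}(y).\tag{6}$$

In both variants, $\ell_t\le\sigma\lambda(j)$ on the support of the code of a retained tunnel $j$, and $\ell_t\le d_t$ on the coordinate of $f_i$. The retained tunnels are those with $\lambda(j)\le1/(2\mu)$, so Lemma 1 applies. Moreover,
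$$\langle\ell_t+\eta\ell_t^2,z^j\rangle\le(1+\mu\lambda(j))\,g_t(j),\qquad\langle\ell_t+\eta\ell_t^2,z^{f_i}\rangle\le(1+\mu)\,d_t.$$

Take any tunnel $j$, retained or not. Apply Lemma 2 with $a_t=g_t(j)$ and $\lambda_t=\lambda(j)$. If the resulting $\theta$ is at least $\lambda(j)$, then $j$ is retained, and we use $u=z^j$ in Lemma 1. Otherwise we use $u=z^{f_i}$. In both cases, (6) and $6\mu=\alpha/m$ give
$$\sum_tg_t(x_{t,i})\le\sum_t\Big(g_t(j)+\frac\alpha mD_{t,i}\operatorname{len}(j)\Big)+\frac{6m\sigma(1+\ln N)}{\alpha}.\tag{7}$$

We next bound $N$. In variant 2, $N\le p+1$, so $6(1+\ln N)\le33\ln p$. For variant 3, let $e$ be a link of least capacity on tunnel $j$. Then $\operatorname{len}(j)\in[1/c(e),\,m/c(e)]$, so $\lambda(j)$ takes at most $m(\log_2m+2)$ values. Thus
$$N\le m^2(\log_2m+2)+1\le m^4,$$
and $6(1+\ln N)\le33\ln m$. In both variants the last term of (7) is at most $33W/\alpha$.

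Average (7) over $j$ with the weights $\pi(h)_i$, using the linearity of $g_t$ and $\operatorname{len}$. Summing over $h$ and $i$ and applying (1) and (2) proves (4).

**Parts (a) and (b).** Apply (4) to an optimal $\pi$, take expectations, and divide by $K$:
$$\mathbb E\,\frac1K\sum_tL(x_t,D_t)\le L^*+\alpha\Lambda+\frac{33SkW}{\alpha K}\le L^*+\epsilon.$$
This is (a). With independent samples, $\pi_t$ is independent of $(h_t,D_t)$, so $\mathbb E\,L(x_t,D_t)=\mathbb E\,\bar L(\pi_t)$. Convexity of $\bar L$ gives (b). ∎

### A.3 Proof of Theorem 3

Run one copy of (3) per pair, over all rounds, with unit-vector codes. An action is now a map $\psi$ from histories to splittings, and its loss is $g_{t,i}(\psi(h_t))$.

If $\rho\le m\sigma$, use the actions $\Pi_i$ and $\eta=\alpha/(2\rho)$. The argument for variant 1 applies unchanged.

Otherwise take $\eta$, $\mu$ and $d_t$ as in variant 2. For each $\psi\in\Pi_i$ and $\theta\in\Theta$, create an action that plays $\psi(h)$ if $\lambda(\psi(h))\le\theta$, and plays $f_i$ otherwise. There are at most $N\log_2(12m/\alpha)$ actions. By (6), their losses are at most $1/(2\eta)$.

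Fix $\psi$, and put $a_t=g_{t,i}(\psi(h_t))$ and $\lambda_t=\lambda(\psi(h_t))$. By (6), the sum of $\ell_t+\eta\ell_t^2$ for action $(\psi,\theta)$ is at most the left side in Lemma 2. Lemmas 1 and 2 therefore give (7), with $\psi(h_t)$ in place of $j$ and $N\log_2(12m/\alpha)$ in place of $N$. Average over $\psi$ with weights that represent the $i$th component of $\pi$. Then sum over $i$ and apply (1) and (2). ∎

## B Lower Bound

### B.1 A General Result on Latin Squares

A Latin square of order $q$ is a $q\times q$ array in which each of $q$ symbols occurs once in each row and each column. There are at least $(q!)^{2q}/q^{q^2}$ of them [13, Theorem 17.2], and hence at least $q^{q^2}\exp(-2q^2)$. Below, $I$ denotes mutual information in nats.

**Lemma 3.** *Let $v$ consist of $R$ independent uniform Latin squares of order $q\ge2$. Let $y$, jointly distributed with $v$, assign to each of the $Rq^2$ cells $\xi$ a nonnegative vector $y_\xi$ on the symbols, with sum at most $1$. Let $A$ be the average of $y_{\xi,v(\xi)}$ over all cells. If $I(v;y)\le\kappa_0Rq^2\ln q$, where $\kappa_0=\exp(-12)/48$, then $\mathbb EA\le3/4$.*

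*Proof.* Let $A_s$ be the average over square $s$, and let $I_s=I(v_s;y)$. The squares are independent, so $\sum_sI_s\le I(v;y)$. Write $\mathbb E'$ for expectation under the product of the marginal laws of $v_s$ and $y$.

Suppose first that $\ln q\le6$. Each entry of $v_s$ is uniform, so $\mathbb E'A_s\le1/2$. Pinsker's inequality gives $\mathbb EA_s\le1/2+\sqrt{I_s/2}$. By Jensen's inequality,
$$\mathbb EA\le\tfrac12+\sqrt{\kappa_0q^2\ln q/2}\le\tfrac34.$$

Suppose next that $\ln q>6$. Since $q^u\le1+(q-1)u$ on $[0,1]$, every cell satisfies $\sum_jq^{y_{\xi,j}}\le2q$. Bounding a sum over Latin squares by the sum over all arrays gives
$$\mathbb E'\exp(q^2A_s\ln q)\le\frac{(2q)^{q^2}}{q^{q^2}\exp(-2q^2)}\le\exp(3q^2).$$
The Donsker–Varadhan inequality states that $\mathbb E\Phi\le I_s+\ln\mathbb E'\exp\Phi$ for bounded $\Phi(v_s,y)$. It yields $\mathbb EA_s\le I_s/(q^2\ln q)+3/\ln q$. Averaging over $s$ gives $\mathbb EA\le\kappa_0+1/2\le3/4$. ∎

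### B.2 The Hard Instances

Assume the hypotheses of Theorem 2, and set
$$\beta=\lceil\Lambda/\bar\rho\rceil,\qquad q=\min\{p-1,\lfloor n^\delta/16\rfloor\},\qquad w=q\lfloor m/(8q)\rfloor.$$
For large $n$ we have $q\ge2$ and $\ln q\ge(\delta/4)\ln\min\{p,m\}$. We also have $16qm\beta\le n^2$ and $S\ge qn^2$. Together with $m\ge2n$, these imply
$$n\ge64,\qquad q\le m/64,\qquad m\le n^2/32,\qquad m/16\le w\le m/8.$$

**Network.** The *core* consists of $w$ *thin* links of capacity $1$ and $q+1$ *fat* links $\phi_0,\dots,\phi_q$ of capacity $w$. The thin links are divided into blocks of $q$.

Take two hubs and four disjoint sets of $\lfloor n/5\rfloor\ge n/6$ nodes: sources, left nodes, right nodes and destinations. Place the core links between distinct left-right node pairs. This is possible because $w+q+1\le m/2\le n^2/36$. Join the sources, the left nodes and any unused nodes to the first hub. Join the right nodes and the destinations to the second hub. There are at most $n\le m/2$ of these auxiliary links, and each has capacity equal to the total core capacity.

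A tunnel runs from a source through the first hub, one core link and the second hub to a destination. It is thus specified by its core link. No auxiliary link is ever more utilized than the most utilized core link. At least $n^2/36$ source-destination pairs are available, and pairs not used below carry no traffic.

**Bundles.** A *bundle* is a set of $\beta$ pairs with the same permitted core links and always equal demands. It is *active at level $u$* if each of its pairs has demand $u/\beta$. Core loads depend only on the average splitting of each bundle. A *layer* contains:

- for each block, a $q\times q$ array of *cell* bundles, where cell $(a,b)$ may use $\phi_b$ or any thin link of the block;
- for each thin link, a *probe* bundle that may use that link or $\phi_0$;
- for each fat link, $w$ *filler* bundles that may use only that link.

Each pair has at most $q+1\le p$ tunnels. Within a layer, each fat link is available to exactly $w$ bundles besides its fillers.

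A layer has $2w(q+1)\le3wq$ bundles, so there is room for $T=\lfloor n^2/(108wq\beta)\rfloor\ge1$ layers. All layers share the same core. The total number of cells, $N_c=Twq$, satisfies
$$\frac{n^2}{216\beta}\le N_c\le\frac{n^2}{108\beta}.$$

**Demand matrices.** Put
$$M=\frac{\beta\bar\rho}{16},\qquad\tau=\frac{\Lambda}{\beta\bar\rho}\le1,\qquad\nu=\frac{\tau}{2+\tau},\qquad\gamma=\frac{1000\,\epsilon}{\Lambda}\le1.$$
Then $\tau M=\Lambda/16$ and $\Lambda/48\le\nu M\le\Lambda/32$. Let $\Omega$ be a vector space over $\mathbb F_2$ with $q<|\Omega|\le2q$. Fix distinct nontrivial characters $\chi_1,\dots,\chi_q:\Omega\to\{\pm1\}$. Under the uniform law they have mean zero and are orthonormal. There are three kinds of DM.

- A *test* is specified by an array, a row $a$, a thin link $e$ in the array's block, and $\omega\in\Omega$. It activates, at level $M$, that layer's probe for $e$ and the cells $(a,b)$ with $\chi_b(\omega)=1$.
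- A *stress* is specified by a layer and $b\in\{0,\dots,q\}$. It activates, at level $\tau M$, all $2w$ bundles of the layer that may use $\phi_b$.
- The *idle* DM $h\in\{1,\dots,J\}$, where $J=\lfloor S/2\rfloor$, gives one fixed filler pair the demand $h\min\{\bar\rho,\Lambda\}/(16J)$.

There are at most $2qN_c$ tests and $N_c$ stresses, together at most $S/2$. So there are at most $S$ DMs in all.

**The hidden routing.** An *assignment* $v$ gives each array a Latin square whose symbols are the thin links of its block. Let $x^v$ route each cell on its assigned link and each probe on its thin link. Define a distribution $Q_v$ on DMs as follows.

- With probability $1/(2+\tau)$, draw a uniform stress with $b\ge1$.
- With probability $1/(2+\tau)$, draw a uniform stress with $b=0$.
- With probability $\nu$, draw a test. The array, $a$ and $e$ are uniform. Then $\omega$ has probability $(1-\gamma\chi_{b^*}(\omega))/|\Omega|$, where $b^*$ is the column with $v(a,b^*)=e$.

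Given the array, $a$ and $e$, cell $(a,b)$ is active with probability $\frac12-\frac\gamma2\mathbf 1[v(a,b)=e]$.

**The demand process.** Fix assignments $v_1,\dots,v_J$. From idle DM $h$, the process moves to a draw from $Q_{v_h}$. From any other DM, it moves to a uniform idle DM. The history is the previous DM. In the stationary law, each idle history has probability $1/(2J)$.

### B.3 Proof of Theorem 2

For a configuration $x$, let $A(x,v)$ be the average, over all cells, of the fraction that $x$ sends on the cell's assigned link.

**Lemma 4.** *For every configuration $x$,*
$$\mathbb E_{Q_v}L(x,D)\ge\frac{\nu M}{2}\big(7-\gamma A(x,v)\big),$$
*with equality for $x=x^v$.*

*Proof.* Let $s$ and $s'$ be the average fractions that cells and probes, respectively, send on fat links. In a stress, bound the MLU below by the utilization of $\phi_b$. The two types of stress then contribute at least $\nu M(1+s)$ and $\nu M(1+s')$.

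In a test, bound the MLU below by the utilization of $e$. The probe contributes $M(1-s')$ on average. Averaging over the $q$ choices of $e$ and summing over the $q$ columns, the cells contribute $M\big((1-s)/2-\gamma A(x,v)/2\big)$. Tests have probability $\nu$, so in total
$$\mathbb E_{Q_v}L(x,D)\ge\nu M\Big(\frac72+\frac s2-\frac\gamma2A(x,v)\Big).$$

Under $x^v$ we have $s=0$, and it remains to check that the chosen links attain the MLU. In a stress, the active bundles other than fillers use distinct thin links, because a column of a Latin square has no repeated symbol. Each such link has utilization $\tau M$, as does $\phi_b$. In a test, the active cells use distinct thin links, because a row has no repeated symbol. So $e$ has utilization at least $M$, and every other link has utilization at most $M$. ∎

**The instances obey the stated bounds.** The least capacity is $1$, and every demand is at most $\bar\rho/16\le\rho$. Every pair with traffic has a fat tunnel, so
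$$D_ir_i\le\frac{\bar\rho}{16w}\le\frac{\bar\rho}{m}\le\sigma.$$

Idle DMs have MLU at most $\Lambda/16$, and stresses have $\mathrm{OPT}\le\tau M=\Lambda/16$. The active bundles of a test can use distinct fat links, so a test has $\mathrm{OPT}\le M/w\le\beta\bar\rho/m$. This is at most $\sigma$ if $\beta=1$, and at most $2\Lambda/m\le\Lambda$ otherwise. Finally, Lemma 4 gives $L^*\le\max\{7\nu M/2,\ \Lambda/16\}\le\Lambda$.

**A good TE function must find the assignments.** Since $A(x,v)\le1=A(x^v,v)$, Lemma 4 shows that $x^{v_h}$ is optimal at idle history $h$. The excess loss at every other history is nonnegative. With $A=\frac1J\sum_hA(\hat\pi(h),v_h)$, it follows that
$$\bar L(\hat\pi)-L^*\ge\frac{\nu M\gamma}{4}(1-A)\ge\frac{\Lambda\gamma}{192}(1-A).\tag{8}$$

**Few samples reveal little.** Draw all Latin squares in $\mathbf v=(v_1,\dots,v_J)$ independently and uniformly. Call $(h,D)$ a *draw* if $h$ is a uniform idle DM and $D\sim Q_{v_h}$. One draw simulates one stationary sample: with equal probabilities, output either $(h,D)$ or $(D,h')$ for a fresh uniform idle DM $h'$. We may therefore give the learner $K$ independent draws, including the labels that specify each test.

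Let $Q_0$ be the distribution obtained by setting $\gamma=0$. It does not depend on $v$, and
$$\mathrm{KL}(Q_v\,\|\,Q_0)\le\chi^2(Q_v\,\|\,Q_0)=\nu\gamma^2.$$
Mutual information is at most the average divergence from any fixed reference law. By additivity of divergence and data processing, $I(\mathbf v;\hat\pi)\le K\nu\gamma^2$.

The squares in $\mathbf v$ have $JN_c$ cells in total. Using $J\ge S/3$, $N_c\ge n^2/(216\beta)$ and $\nu\le\Lambda/(2\beta\bar\rho)$, we get
$$\frac{\kappa_0JN_c\ln q}{\nu\gamma^2}\ge\frac{\kappa_0}{324\cdot10^6}\cdot\frac{Sn^2\bar\rho\,\Lambda\ln q}{\epsilon^2}.$$
Take $\kappa_\delta=\delta\kappa_0/(1296\cdot10^6)$. The bound on $K$ in Theorem 2 then implies $I(\mathbf v;\hat\pi)\le\kappa_0JN_c\ln q$.

Apply Lemma 3, with $y$ the fractions that $\hat\pi$ sends on thin links at the idle histories. It gives $\mathbb EA\le3/4$. By (8), the expected excess loss, averaged over $\mathbf v$, is at least $\Lambda\gamma/768>\epsilon$. Some fixed $\mathbf v$ has at least this expected excess loss, which proves Theorem 2. ∎
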